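# Truncation Bias of Contrastive Decoding Without a Horizon Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive beam search steers a language model with the log-likelihood ratio of two contexts. It scores text in chunks of $K$ tokens and ignores the reward still to come. For answers of length $T$, Tan et al. (2026) bound the resulting total variation bias by a quantity of order $T^2/K$. They assume bounded token rewards, and obtain a second-order bound when the contexts are exactly balanced. We first find the exact worst case under each assumption. It is smaller by a factor of at least $T/K$, and no decoder with lookahead $K$ improves on it. Our main theorem then drops both assumptions. It bounds the bias by a second-order expression in the laws of *complete answers*, in which neither $T$ nor $K$ appears. For bounded token rewards we also find the exact order of the bias in terms of the Rényi divergence between the base model and the negative context. When this divergence is bounded, the bias grows like $\sqrt T$. Finally, two sampled candidates per chunk attain these orders at any fixed steering strength other than one.

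## 1 Introduction

A frozen language model can be steered by comparing its own predictions under two prompts. Tan et al. (2026) take one context describing good reasoning and one describing bad reasoning. They reward an answer by its log-likelihood ratio $R$ under the two, and aim to sample from the base model tilted by $e^{R/\alpha}$. A left-to-right decoder cannot evaluate the part of this tilt that lies in the future, so their method applies it one chunk at a time.

Their Theorem 1 bounds the error of this truncation. If every token reward is at most $r_{\max}$ in absolute value and $\varepsilon=r_{\max}/\alpha$, the total variation error on complete answers is at most $\varepsilon T(T-K)/(2K)$. If the rewards also have conditional mean zero under the base model, it is at most $\varepsilon^2T(T-K)/(8K)$. A general result on guided sampling (Zhu and Lu, 2026, Theorem 4.3) gives the better orders $T\varepsilon$ and $T\varepsilon^2$.

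All of these bounds charge the worst possible error at every position. They grow with the length of the answer even when the contexts barely change its distribution. We therefore ask: *is the truncation bias controlled by the total effect of the contexts, however many tokens that effect is spread over?*

We show that it is. The reason is that a contrastive reward is the logarithm of a likelihood ratio, and likelihood ratios of prefixes form a martingale. The final value of a martingale limits how much it can fluctuate along the way, and these fluctuations cause the bias.

**Contributions.**

- Under the assumptions of Tan et al., we compute the worst-case per-step and trajectory bias exactly. We show that no decoder with the same lookahead does better (Theorem 1).
- We prove a horizon-free bound that needs neither bounded rewards nor balance (Theorem 2).
- We give upper and lower bounds that match up to absolute constants, for bounded token rewards and for bounded total reward (Theorem 3).
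- We show that the idealized chunk distribution can be replaced by a choice between two sampled chunks (Theorem 4).

## 2 Background

### 2.1 KL-Regularized Contrastive Rewards

Fix a question and a finite vocabulary $\mathcal V$. Let $\pi,\pi^+,\pi^-$ be the laws of an answer $a\in\mathcal V^T$ with no added context, with the positive context, and with the negative context. We call such a triple a *model*. We assume that $\pi^\pm$ have full support, so that the rewards

$$r_t=\log\frac{\pi^+(a_t\mid a_{<t})}{\pi^-(a_t\mid a_{<t})},\qquad R=\sum_{t=1}^T r_t=\log\frac{\pi^+(a)}{\pi^-(a)}$$

are finite. Answers that end early are padded with positions at which the three laws agree.

Let $\alpha>0$ and $\gamma=1/\alpha$. The policy that maximizes expected reward minus $\alpha$ times the KL divergence to $\pi$ is (Korbak et al., 2022)

$$\pi_{\rm target}(a)=\pi(a)e^{\gamma R(a)}/Z,\qquad Z=\mathbb E_\pi e^{\gamma R}.$$

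### 2.2 Truncating the Future Correction

Let $T=nK$ with $n\ge2$. The *truncated sampler* $\tilde\pi_K$ generates $n$ chunks. At each boundary $t=0,K,\dots,T-K$ it draws from

$$\tilde\pi_K(a_{t+1:t+K}\mid a_{\le t})\ \propto\ \pi(a_{t+1:t+K}\mid a_{\le t})\exp\Big(\gamma\sum_{i=t+1}^{t+K}r_i\Big).$$

The corresponding conditional of the target has one more factor, the expected exponential of the later rewards. Tan et al. call it the future correction. Their theorem bounds

$$\operatorname{bias}_K=\|\tilde\pi_K-\pi_{\rm target}\|_{\rm TV}.$$

A model is *bounded* if $|r_t|\le r_{\max}$ always. It is *balanced* if $\mathbb E_\pi[r_t\mid a_{<t}]=0$ at every prefix.

A decoder has *lookahead $K$* if it emits tokens irrevocably from left to right and, when choosing token $t+1$, has seen the three next-token distributions only at prefixes of length less than $t+K$. Its computation is otherwise unrestricted. The truncated sampler is one such decoder.

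The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 Method

We first settle the bounded case (Section 3.1). We then remove the horizon and the assumptions (Section 3.2), and give a sampler that uses only two candidates per chunk (Section 3.3).

### 3.1 The Exact Worst Case

**Theorem 1 (Exact Truncation Bias).** *Let $\kappa=2\varepsilon$ for the class of bounded models, and $\kappa=\log\cosh\varepsilon$ for the class of bounded balanced models. At every chunk boundary $t$,*

$$\|\tilde\pi_K(\cdot\mid a_{\le t})-\pi_{\rm target}(\cdot\mid a_{\le t})\|_{\rm TV}\le\tanh\frac{(T-t-K)\kappa}{4},$$

*both for the next chunk and for the entire remaining answer. In particular,*

$$\operatorname{bias}_K\le\tanh\frac{(T-K)\kappa}{4}.\tag{1}$$

*Each bound is attained in its class. For every decoder with lookahead $K$, the supremum of its total variation error over the class, with arbitrary finite vocabulary, is at least the right side of (1).*

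All proofs are in Appendix A. Since $\log\cosh\varepsilon\le\varepsilon^2/2$, Theorem 1 divides both trajectory bounds of Tan et al. by at least $T/K$. It also at least halves the argument of $\tanh$ in both of their per-step bounds. A better bound must therefore use more information about the model.

### 3.2 A Horizon-Free Bound

Let $\mathcal F_j$ be the information in the first $j$ chunks, and let $G_j=\exp(\gamma\sum_{t\le jK}r_t)$ be their weight. Truncation is exact if $G$ is a martingale under $\pi$. In general, the bias is at most the total expected drift of $G$.

**Proposition 1 (Drift Bound).** *For every model,*

$$\operatorname{bias}_K\le\sum_{j=1}^n\mathbb E_\pi\big|\mathbb E_\pi[G_j\mid\mathcal F_{j-1}]-G_{j-1}\big|.$$

The main theorem uses three quantities that depend only on the laws of complete answers:

$$\Delta=\log\sum_a\frac{\pi(a)^2}{\pi^-(a)},\qquad b=\big|\mathbb E_{\pi^-}e^{\gamma R}-1\big|,\qquad \omega=\max\{1,\gamma\}\,\big\|e^{\gamma R}-1\big\|_{L^p(\pi^-)},$$

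where $p=2\max\{2,\alpha,\Delta\}$. Thus $\Delta$ is the Rényi divergence of order two from $\pi$ to $\pi^-$.

**Theorem 2 (Horizon-Free Truncation Bias).** *For every model, every $\alpha>0$, and all $T$ and $K$,*

$$\operatorname{bias}_K\le b+48\sqrt{\Delta}\;\omega.$$

Both terms are of second order in the effect of the contexts. In $b$ the linear term cancels, because $\mathbb E_{\pi^-}e^R=1$. The other term multiplies the size of the reward, $\omega$, by the distance from the base model to the negative context, $\sqrt\Delta$. Applying the theorem to the model conditioned on a prefix gives a per-step bound.

The next theorem evaluates the bias on two classes. Part (b) shows that, for fixed $\alpha$, Theorem 2 has the right order for small and large $\Delta$ alike.

**Theorem 3 (Matching Bounds).** *Let $0<\sigma\le\min\{1,\alpha\}$ and $\Delta_0\ge0$, and put*

$$\Phi=\gamma|1-\gamma|\,\sigma^2+\gamma\sigma\sqrt{\Delta_0}.$$

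*(a) Fix $T$ and $K$. Over bounded models with $r_{\max}=\sigma/\sqrt T$ and $\Delta\le\Delta_0$,*

$$\sup\operatorname{bias}_K\asymp\min\{1,\ T\varepsilon,\ \Phi\}.$$

*Every decoder with lookahead $K$ has worst-case error of at least this order.*

*(b) Fix $K$. Over models of any length with $|R|\le\sigma$ and $\Delta\le\Delta_0$,*

$$\sup\operatorname{bias}_K\asymp\min\{1,\Phi\}.$$

For fixed $\alpha\ne1$ the restriction on $\sigma$ loses nothing, because the worst case is already bounded away from zero at $\sigma=\min\{1,\alpha\}$. So for every $r_{\max}$, up to constants depending only on $\alpha$, the worst-case bias in (a) is

$$\min\Big\{1,\ \ Tr_{\max},\ \ Tr_{\max}^2+r_{\max}\sqrt{T\Delta_0}\Big\}.\tag{2}$$

### 3.3 Two-Candidate Contrastive Search

Sampling directly from $\tilde\pi_K$ involves normalizing over all $|\mathcal V|^K$ chunks. The following procedure avoids this.

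> **Algorithm 1.** Start from the empty prefix and repeat $n$ times:
>
> 1. Draw two independent chunks from $\pi$ given the current prefix.
> 2. Compute their summed token rewards $\rho_1$ and $\rho_2$.
> 3. Append chunk $i$ with probability $e^{2\rho_i/\alpha}/(e^{2\rho_1/\alpha}+e^{2\rho_2/\alpha})$.

To first order, choosing between two samples applies only half of a tilt. The factor $2$ in the exponent compensates for this. Let $\hat\pi_K$ be the output law.

**Theorem 4 (Two Candidates Suffice).** *For every model,*

$$\|\hat\pi_K-\tilde\pi_K\|_{\rm TV}\lesssim(1+\Delta)\,\omega^2.$$

*The error $\|\hat\pi_K-\pi_{\rm target}\|_{\rm TV}$ satisfies (1) up to an absolute factor on both classes of Theorem 1. For $\alpha\ne1$, it satisfies the upper bounds of Theorem 3 up to a further factor $1+1/|\alpha-1|$.*

## 4 Analysis

Table 1 compares the trajectory bounds. Entries with $O$ or $\Theta$ are for fixed $\alpha\neq1$ and are understood to be capped at $1$.

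| Assumption | Tan et al. | From Zhu and Lu | This paper |
|---|---|---|---|
| Bounded | $\varepsilon T(T-K)/(2K)$ | $O(T\varepsilon)$ | $\tanh\frac{(T-K)\varepsilon}{2}$, exact |
| Bounded, balanced | $\varepsilon^2T(T-K)/(8K)$ | $O(T\varepsilon^2)$ | $\tanh\frac{(T-K)\log\cosh\varepsilon}{4}$, exact |
| Bounded, $\Delta\le1$ | $O(\varepsilon T^2/K)$ | $O(T\varepsilon)$ | $\Theta(\sqrt T\,\varepsilon)$ |
| $\lvert R\rvert\le\sigma$, $\Delta\le\Delta_0$ | $O(\sigma T^2/K)$ | $O(\sigma T/K)$ | $\Theta(\sigma^2+\sigma\sqrt{\Delta_0})$ |
| None | – | – | $b+48\sqrt\Delta\,\omega$ |

*Table 1: Bounds on $\operatorname{bias}_K$.*

**Effect of chunk size.** Tan et al. infer a roughly $K$-fold gain from chunking by comparing two upper bounds. The exact worst case (1) depends on $K$ only through $T-K$, so their assumptions do not give such a gain. At their setting $T=3072$, $K=32$, bound (1) is at least 96 times smaller than theirs. It differs from the value at $K=1$ by at most about one percent.

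**Effect of balance.** Balance requires an exact equality at every prefix. By (2), the rate $Tr_{\max}^2$ also follows from the single inequality $\Delta\lesssim Tr_{\max}^2$. For $r_{\max}\le1$, this holds whenever the negative context changes each next-token log-probability by $O(r_{\max})$.

**Choice of divergence.** Theorems 2 and 3(a) become false if $\Delta$ is replaced by $\mathrm{KL}(\pi\|\pi^-)$. The target can concentrate on a branch too rare to affect that divergence (Appendix A.4).

## 5 Related Work

**Local and Global Normalization.** For $K=1$, the truncated sampler has the form of DExperts (Liu et al., 2021). The ratio between globally and locally normalized distributions is a product of local normalizers, a fact used by Gareev et al. (2024), among others.

The closest result besides that of Tan et al. is due to Zhu and Lu (2026, Theorem 4.3). They bound the error of $n$ guided steps by $2n\eta$ when every local normalizer is within a factor $1+\eta$ of one. The linear order in Theorem 1 is therefore not new, and its upper bound uses the sharp inequality of Cohen and Fausti (2023). What Theorem 1 adds is the exact value and its optimality among decoders. Theorems 2 and 3 go below the linear order by using the likelihood-ratio structure of the reward.

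**Inference-Time Correction.** Other work spends extra samples to remove the bias. The methods include rollouts with a jackknife correction (Ji et al., 2026), particles (Golowich et al., 2026; Nguyen et al., 2026), backtracking (Rohatgi et al., 2025), and selection among complete answers (Kurennoy et al., 2026; Shin et al., 2026). Our results concern the bias before any such correction. Algorithm 1 is a blockwise selection rule (Mudgal et al., 2024) with a soft choice (Verdun et al., 2025). Its factor $2$ is the familiar $N/(N-1)$ bias correction at $N=2$.

**Martingale Methods.** The sum in Proposition 1 is the conditional variation of a quasimartingale (Rao, 1969), and its proof telescopes like the simulation lemma (Kearns and Singh, 2002). Lemmas 2 and 3 use classical arguments from Garsia (1973). Foster et al. (2024) used trajectory-level divergences to remove horizon factors in imitation learning.

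## 6 Conclusion and Future Work

We determined the worst-case truncation bias for bounded contrastive rewards. We also showed that, for any model, the bias is controlled by the laws of complete answers alone. Two candidates per chunk attain the optimal orders for every fixed $\alpha\ne1$.

Like the theorem they improve, these results concern sampling. They do not analyze the deterministic top-score pruning used in the experiments of Tan et al., and we have not measured $\Delta$ or $\omega$ on trained models. The best constant in Theorem 2 remains open.

## Appendix A: Proofs

Throughout, $\mathbb E$ and $\|\cdot\|_q$ refer to $\pi^-$, and $\mathbb E_\pi$ refers to the base model. We write $dX_j=X_j-X_{j-1}$. The ratios

$$L_j=\frac{\pi^+(a_{\le jK})}{\pi^-(a_{\le jK})},\qquad D_j=\frac{\pi(a_{\le jK})}{\pi^-(a_{\le jK})}$$

are $\pi^-$-martingales starting at $1$. We have $G_j=L_j^\gamma$ and $\mathbb ED_n^2=e^\Delta$. Put

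$$\bar G_j=\mathbb E_\pi[G_j\mid\mathcal F_{j-1}],\qquad Y_j=\prod_{i\le j}\frac{G_i}{\bar G_i},\qquad G^*=\max_j|G_j-1|,\qquad S^2=\sum_j(dG_j)^2.$$

Then $Y$ is a $\pi$-martingale. The densities of $\tilde\pi_K$ and $\pi_{\rm target}$ with respect to $\pi$ are $Y_n$ and $G_n/Z$.

Our examples use two kinds of positions. Let $s(v)=\pm1$ on two distinguished tokens $\pm$, and $s(v)=0$ on any others.

- At a *neutral* position, all three next-token laws are uniform.
- At an *$r$-active* position, $\pi^\pm(v\mid\text{prefix})\propto e^{\pm rs(v)/2}$. The two normalizers are equal, so the reward is $rs(v)$. The base law is specified separately.

### A.1 The Exact Worst Case

The following inequality is known (Cohen and Fausti, 2023, Section 5). We include a short proof.

**Lemma 1.** *If the density ratio of two probability measures takes values in $[c,ce^h]$, their total variation distance is at most $\tanh(h/4)$.*

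*Proof.* Assume $h>0$ and put $\Lambda=e^h$. The ratio $X$ has mean one. Bounding the convex function $(x-1)_+$ by its chord gives

$$\mathrm{TV}\le\frac{(1-c)(c\Lambda-1)}{c(\Lambda-1)}=\frac{\Lambda+1-c\Lambda-1/c}{\Lambda-1}\le\frac{(\sqrt\Lambda-1)^2}{\Lambda-1}=\tanh\frac h4.\qquad\square$$

**Proof of Theorem 1.** *Upper bound.* In a bounded model, $\mathbb E_\pi[e^{\gamma r_t}\mid a_{<t}]\in[e^{-\varepsilon},e^\varepsilon]$. If the model is also balanced, this expectation lies in $[1,\cosh\varepsilon]$, by Jensen's inequality and the chord bound for $e^x$ on $[-\varepsilon,\varepsilon]$. In both cases the interval has the form $[c,ce^\kappa]$. By the tower property,

$$z_i:=\bar G_i/G_{i-1}\in[c^K,c^Ke^{K\kappa}].$$

Condition on a prefix of length $t=jK$. The density ratio between the two laws of the remaining answer is proportional to $G_n/Y_n=\prod_iz_i$. The prefix determines $z_1,\dots,z_{j+1}$. The product of the other factors varies by a factor of at most $e^{(T-t-K)\kappa}$. Lemma 1 gives the bound, and taking the marginal on the next chunk cannot increase it.

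*Attainment.* Let the first $K$ positions be neutral and the others $r_{\max}$-active. Fix a set $H\subseteq\mathcal V$, and define the base model at the active positions as follows.

- For the bounded class, it emits $+$ if $a_1\in H$, and $-$ otherwise.
- For the balanced class, it emits a uniform sign if $a_1\in H$, and a token with $s(v)=0$ otherwise.

Put $\Lambda=e^{(T-K)\kappa}$ and $u=\pi(a_1\in H)$. The event $a_1\in H$ has probability $u$ under $\tilde\pi_K$. Under the target it has probability

$$f(u)=\frac{\Lambda u}{\Lambda u+1-u}.$$

Changing the base law of $a_1$ so that $u=1/(1+\sqrt\Lambda)$ gives $f(u)-u=\tanh((T-K)\kappa/4)$. For a later boundary $t$, use this construction at length $T-t$ and prepend $t$ neutral positions.

*Other decoders.* Keep $a_1$ uniform and choose $H$ uniformly among sets of size $u|\mathcal V|$. A decoder with lookahead $K$ chooses its first token with no information about $H$. Hence, for some $H$, that token lies in $H$ with probability at most $u$, and the error is at least $f(u)-u$. Let $u$ approach $1/(1+\sqrt\Lambda)$ through rationals. $\square$

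### A.2 Drift and Fluctuations of the Weights

**Proof of Proposition 1.** We have $G_j-Y_j=(G_j/\bar G_j)(\bar G_j-Y_{j-1})$. The first factor is positive and has conditional mean one under $\pi$. The second is $\mathcal F_{j-1}$-measurable. Therefore

$$\mathbb E_\pi|G_j-Y_j|=\mathbb E_\pi|\bar G_j-Y_{j-1}|\le\mathbb E_\pi|G_{j-1}-Y_{j-1}|+\mathbb E_\pi|\bar G_j-G_{j-1}|.$$

Since $G_0=Y_0=1$, the sum in the proposition bounds $\mathbb E_\pi|G_n-Y_n|$. Finally, $|Z-1|\le\mathbb E_\pi|G_n-Y_n|$, so

$$\operatorname{bias}_K=\tfrac12\mathbb E_\pi|G_n/Z-Y_n|\le\tfrac12|Z-1|+\tfrac12\mathbb E_\pi|G_n-Y_n|\le\mathbb E_\pi|G_n-Y_n|.\qquad\square$$

The next statement is the classical Garsia–Neveu lemma.

**Lemma 2.** *Let $0=V_0\le V_1\le\dots\le V_n$ be adapted to a filtration $(\mathcal H_j)$, and let $W\ge0$. If $\mathbb E[V_n-V_{j-1}\mid\mathcal H_j]\le\mathbb E[W\mid\mathcal H_j]$ for $1\le j\le n$, then $\|V_n\|_q\le q\|W\|_q$ for every $q\ge1$.*

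*Proof.* For $q=1$, take $j=1$. For $q>1$,

$$V_n^q\le q\sum_jV_j^{q-1}dV_j=q\sum_j\big(V_j^{q-1}-V_{j-1}^{q-1}\big)(V_n-V_{j-1}).$$

Taking expectations gives $\mathbb EV_n^q\le q\,\mathbb E[V_n^{q-1}W]$. Apply Hölder's inequality. $\square$

Let $\varsigma=1$ if $\gamma\ge1$, and $\varsigma=-1$ otherwise. The function $\varsigma x^\gamma$ is convex and $L$ is a martingale. Hence

$$B_j=\varsigma\sum_{i\le j}\mathbb E[dG_i\mid\mathcal F_{i-1}]$$

is nondecreasing. Each $B_j$ is $\mathcal F_{j-1}$-measurable, and $\mathbb EB_n=b$.

**Lemma 3.** *The following hold.*

1. $\|B_n\|_2\le4\|G^*\|_2$.
2. $\|S\|_{2q}\le3\sqrt q\,\|G^*\|_{2q}$ *for every* $q\ge1$.
3. $\|G^*\|_p\le2\omega$.

*Proof.* (1) We have

$$\mathbb E[B_n-B_{j-1}\mid\mathcal F_{j-1}]=\varsigma\,\mathbb E[G_n-G_{j-1}\mid\mathcal F_{j-1}]\le\mathbb E[2G^*\mid\mathcal F_{j-1}].$$

Apply Lemma 2 with $\mathcal H_j=\mathcal F_{j-1}$ and $q=2$.

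(2) Put $X_j=G_j-1$ and $c_j=\max_{i\le j}|X_i|$. Expanding $X_n^2-X_j^2$ gives

$$\sum_{i>j}(dX_i)^2\le X_n^2-2\sum_{i>j}X_{i-1}\,dX_i.$$

Since $dB_i\ge0$,

$$\mathbb E[-X_{i-1}\,dX_i\mid\mathcal F_{i-1}]\le c_{i-1}\,dB_i=\varsigma\,\mathbb E[c_{i-1}\,dX_i\mid\mathcal F_{i-1}].$$

For $j<n$, summation by parts and the monotonicity of $c$ give, on every path,

$$\Big|\sum_{i>j}c_{i-1}\,dX_i\Big|=\Big|c_{n-1}X_n-c_jX_j-\sum_{j<i<n}X_i\,dc_i\Big|\le2(G^*)^2.$$

Thus $\mathbb E[\sum_{i>j}(dX_i)^2\mid\mathcal F_j]\le5\,\mathbb E[(G^*)^2\mid\mathcal F_j]$. Also $(dX_j)^2\le4(G^*)^2$. Lemma 2 now applies with $V_j=\sum_{i\le j}(dX_i)^2$, $\mathcal H_j=\mathcal F_j$ and $W=9(G^*)^2$.

(3) Suppose first that $\alpha\ge1$. Since $G_j=(\mathbb E[G_n^\alpha\mid\mathcal F_j])^{1/\alpha}$, the conditional Minkowski inequality gives

$$|G_j-1|^\alpha\le\mathbb E\big[|G_n-1|^\alpha\mid\mathcal F_j\big].$$

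Doob's inequality in $L^{p/\alpha}$, where $p/\alpha\ge2$, yields $\|G^*\|_p\le2^{1/\alpha}\|G_n-1\|_p\le2\omega$.

Now suppose $\alpha<1$. Jensen's inequality gives $G_j-1\le\mathbb E[G_n-1\mid\mathcal F_j]$. In the other direction,

$$1-G_j\le\gamma(1-L_j)=\gamma\,\mathbb E[1-L_n\mid\mathcal F_j],\qquad 1-L_n\le|1-G_n|.$$

So $|G_j-1|\le\gamma\,\mathbb E[|G_n-1|\mid\mathcal F_j]$, and Doob's inequality in $L^p$ finishes the proof. $\square$

### A.3 The Horizon-Free Bound

Put $k=\max\{2,\Delta\}$, so that $2k\le p$. Define the base-model quantities

$$g_\pi^2=\mathbb E_\pi(G^*)^2,\qquad s_\pi^2=\mathbb E_\pi S^2.$$

Let $k'=k/(k-1)\in(1,2]$. By Jensen's inequality,

$$\mathbb ED_n^{k'}=\mathbb E_\pi D_n^{k'-1}\le e^{\Delta(k'-1)},$$

so $\|D_n\|_{k'}\le e^{\Delta/k}\le e$. Hölder's inequality then gives

$$g_\pi\le\sqrt e\,\|G^*\|_{2k},\qquad s_\pi\le\sqrt e\,\|S\|_{2k}.\tag{3}$$

**Lemma 4.** *Let $\tau$ be the first $j\in\{0,\dots,n-1\}$ with $Y_j\ge2$ or $\bar G_{j+1}<1/2$, and let $\tau=n$ if there is none. Let $A=\{\min_j\bar G_j<1/2\}$. Then*

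$$\mathbb E_\pi(Y_\tau-1)^2\le16s_\pi^2,\qquad\pi(A)\le4g_\pi^2,\qquad\operatorname{bias}_K\le3g_\pi+4s_\pi.$$

*Proof.* Since $\bar G_{j+1}$ is $\mathcal F_j$-measurable, $\tau$ is a stopping time. For $1\le j\le\tau$,

$$|dY_j|=Y_{j-1}|G_j-\bar G_j|/\bar G_j\le4|G_j-\bar G_j|.$$

Conditional expectation minimizes squared error, so

$$\sum_j\mathbb E_\pi(G_j-\bar G_j)^2\le s_\pi^2.\tag{4}$$

Orthogonality of martingale increments gives the first claim. The second follows from $|\bar G_j-1|\le\mathbb E_\pi[G^*\mid\mathcal F_{j-1}]$ and Doob's weak $L^2$ inequality. As $\pi(A)\le1$, it also gives $\pi(A)\le2g_\pi$.

Outside $A$, either $\tau=n$ or $Y_\tau\ge2$. In both cases $(1-Y_n)_+\le|Y_\tau-1|$. Hence

$$\|\tilde\pi_K-\pi\|_{\rm TV}=\mathbb E_\pi(1-Y_n)_+\le4s_\pi+2g_\pi.$$

Finally, $\|\pi_{\rm target}-\pi\|_{\rm TV}\le\frac12|Z-1|+\frac12\mathbb E_\pi|G_n-1|\le g_\pi$. Add the two bounds. $\square$

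**Proof of Theorem 2.** By Lemma 3(3), it suffices to prove

$$\operatorname{bias}_K\le b+24\sqrt\Delta\,\|G^*\|_{2k}.\tag{5}$$

**Part (i): $\Delta\le2$.** Put $\chi=\|D_n-1\|_2=\sqrt{e^\Delta-1}$, so that $\chi\le2\sqrt\Delta$. Changing measure in a summand of Proposition 1 gives

$$\mathbb E_\pi|\bar G_j-G_{j-1}|=\mathbb E\big|\mathbb E[D_j\,dG_j\mid\mathcal F_{j-1}]\big|\le\mathbb E[D_{j-1}\,dB_j]+\mathbb E|dD_j\,dG_j|.$$

Since $dB_j$ is $\mathcal F_{j-1}$-measurable, the first terms sum to $\mathbb E[D_nB_n]\le b+\chi\|B_n\|_2$. Since $\sum_j\mathbb E(dD_j)^2=\chi^2$, the Cauchy–Schwarz inequality bounds the sum of the second terms by $\chi\|S\|_2$. Lemma 3 now gives

$$\operatorname{bias}_K\le b+7\chi\|G^*\|_2\le b+14\sqrt\Delta\,\|G^*\|_{2k}.$$

**Part (ii): $\Delta>2$.** Here $k=\Delta$. Lemma 4, inequality (3) and Lemma 3(2) give

$$\operatorname{bias}_K\le\sqrt e\,\big(3+12\sqrt\Delta\big)\|G^*\|_{2k}\le24\sqrt\Delta\,\|G^*\|_{2k}.\qquad\square$$

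### A.4 Matching Bounds

**Proof of Theorem 3, upper bounds.** We may assume $\gamma\sigma\sqrt\Delta\le1$, since otherwise $\Phi\ge1$. The bound of order $T\varepsilon$ in (a) holds regardless, by Theorem 1. Taylor's theorem gives

$$|x^\gamma-1-\gamma(x-1)|\lesssim\gamma|1-\gamma|(\log x)^2\qquad\text{for }|\log x|\le\min\{1,\alpha\}.\tag{6}$$

*Class (b).* Taking $x=L_n$ in (6) gives $b\lesssim\gamma|1-\gamma|\sigma^2$. Each $L_j=\mathbb E[L_n\mid\mathcal F_j]$ lies in $[e^{-\sigma},e^\sigma]$, so $G^*\lesssim\gamma\sigma$. Now apply (5).

*Class (a).* We have $\mathbb E[e^{r_t}\mid a_{<t}]=1$. By (6),

$$\big|\mathbb E[e^{\gamma r_t}\mid a_{<t}]-1\big|\lesssim\gamma|1-\gamma|r_{\max}^2.$$

Iterating over $T$ tokens, and using $\gamma|1-\gamma|\sigma^2\le1$, gives $b\lesssim\gamma|1-\gamma|\sigma^2$.

Jensen's inequality and Hoeffding's lemma give $-r_{\max}^2/2\le\mathbb E[r_t\mid a_{<t}]\le0$. By the maximal Azuma–Hoeffding inequality, $M=\max_j|\log L_j|$ therefore satisfies

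$$\pi^-\big(M>\sigma^2/2+x\big)\le2e^{-x^2/(2\sigma^2)}.$$

Since $\sigma\le1$ and $k\gamma^2\sigma^2\le2$, integrating this tail gives

$$\|M\|_{4k}\lesssim\sigma\sqrt k,\qquad\|e^{\gamma M}\|_{4k}\lesssim1.$$

The same argument on one chunk shows that $\rho_j=\log(L_j/L_{j-1})$ has $\|\rho_j\|_{4k}\lesssim r_{\max}\sqrt{kK}$. By the triangle inequality, $\|\sum_j\rho_j^2\|_{2k}\lesssim k\sigma^2$.

Now $G^*\le\gamma Me^{\gamma M}$ and $|dG_j|\le\gamma|\rho_j|e^{\gamma M}$. Hölder's inequality yields

$$\|G^*\|_{2k}+\|S\|_{2k}\lesssim\gamma\sigma\sqrt k.\tag{7}$$

If $\Delta\le2$, substitute (7) into (5). If $\Delta>2$, substitute it into (3) and Lemma 4. In both cases $\operatorname{bias}_K\lesssim\Phi$. $\square$

**Proof of Theorem 3, lower bounds.** Take $\mathcal V=\{+,-\}$.

*A hidden branch.* Let $0<r\le\min\{1,\alpha\}$ and $1\le m\le T-K$. Designate one value of $a_1$. After that value, positions $K+1,\dots,K+m$ are $r$-active. All other positions are neutral.

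At an active position the sign has mean $-\tanh(r/2)$ under $\pi^-$. Let the base model draw these signs independently with mean

$$-\tanh(r/2)+\varsigma\theta,\qquad\theta=\tfrac12\min\{1,\sqrt{\Delta_0/m}\}.$$

This mean lies in $(-1,1)$ because $\tanh(1/2)<1/2$. The one-token $\chi^2$ divergence is $\theta^2\cosh^2(r/2)\le2\theta^2$, so $\Delta\le2m\theta^2\le\Delta_0$.

The base expectation $z$ of $e^{\gamma r_t}$ at an active position satisfies

$$z-1=\frac{2\sinh(\gamma r/2)\sinh((\gamma-1)r/2)}{\cosh(r/2)}+\varsigma\theta\sinh(\gamma r).$$

The two terms never have opposite signs, and $z\in[e^{-1},e]$. Hence

$$m|\log z|\gtrsim\gamma|1-\gamma|\,mr^2+\gamma r\min\{m,\sqrt{m\Delta_0}\}.\tag{8}$$

The two choices of designated token give two models that agree at all prefixes of length less than $K$. Their targets give the event $a_1=+$ probabilities $z^m/(1+z^m)$ and $1/(1+z^m)$. Any decoder with lookahead $K$ thus has error at least $\frac12\tanh(m|\log z|/2)$ on one of them.

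Taking $m=T-K\ge T/2$ and $r=r_{\max}$ in (8) proves (a). Taking $m=1$ and $r=\sigma$ proves (b) when $\Delta_0\le1$. It also gives the term $\gamma|1-\gamma|\sigma^2$ in (b) for every $\Delta_0$.

*Rewards that are taken back.* It remains to obtain the second term of (b) when $\Delta_0>1$. Let $\ell$ be the largest odd integer not exceeding $\Delta_0$. Put $r=\sigma/2$ and $T=2\ell K$.

Divide the answer into $\ell$ rounds of two chunks. The last position of each chunk is $r$-active, and the others are neutral. If the two signs of a round agree, all later positions become neutral. Thus $|R|\le2r=\sigma$ for every answer.

In each round the base model draws the first sign uniformly and then emits its opposite. So $R=0$ almost surely under $\pi$, and $\pi_{\rm target}=\pi$. On the support of $\pi$, each round multiplies $\pi/\pi^-$ by $2\cosh^2(r/2)\le e$. Hence $\Delta\le\ell\le\Delta_0$.

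Under $\tilde\pi_K$, the first signs of the rounds are independent with mean $\tanh(\gamma r)\asymp\gamma\sigma$. For $\ell$ independent signs with mean $\mu$, the probability of a positive majority has derivative

$$\frac\ell2\binom{\ell-1}{(\ell-1)/2}\Big(\frac{1-\mu^2}4\Big)^{(\ell-1)/2}$$

in $\mu$. This is $\gtrsim\sqrt\ell$ for $0\le\mu\le1/(2\sqrt\ell)$. Therefore $\operatorname{bias}_K\gtrsim\min\{1,\gamma\sigma\sqrt\ell\}$. Since $\ell\ge\Delta_0/3$, the proof is complete. $\square$

**The KL divergence does not suffice.** Fix $K$ and $\alpha$, and let $T\to\infty$. Give $a_1=+$ probability $T^{-2}$ under all three laws. On that branch, make all positions after $K$ be $T^{-3/4}$-active, with the base model always emitting $+$. Make all other positions neutral.

Then $\mathrm{KL}(\pi\|\pi^-)\lesssim1/T$ and $\sigma=T^{-1/4}$. So $b\to0$, and $\|e^{\gamma R}-1\|_q\to0$ for each fixed $q$. However, the target odds of $a_1=+$ are at least $T^{-2}\exp(\gamma(T-K)T^{-3/4})\to\infty$, while $\tilde\pi_K(a_1=+)=T^{-2}$. Thus $\operatorname{bias}_K\to1$.

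### A.5 Two Candidates

**Proof of Theorem 4.** *One chunk.* Condition on $\mathcal F_{j-1}$. Let $y$ and $y'$ be independent copies of $G_j/\bar G_j$ under $\pi$. They have mean one; call their variance $v_j$. Write $\mathbb E'$ for expectation over $y'$.

Relative to $\pi$, the next chunk has density $y=1+\mathbb E'[y-y']$ under the truncated sampler. Under Algorithm 1 its density is

$$\mathbb E'\frac{2y^2}{y^2+y'^2}=1+\mathbb E'\frac{y^2-y'^2}{y^2+y'^2}.$$

With $\delta=\max\{|y-1|,|y'-1|\}$,

$$\Big|\frac{y^2-y'^2}{y^2+y'^2}-(y-y')\Big|=\frac{|y-y'|\,|y(1-y)+y'(1-y')|}{y^2+y'^2}\le\delta\cdot\frac{|y-y'|(y+y')}{y^2+y'^2}\le4\delta^2.$$

To check the last step, first suppose $y+y'\ge1$. Then $(y+y')/(y^2+y'^2)\le2$ and $|y-y'|\le2\delta$. If instead $y+y'<1$, then $\delta>1/2$ and the last fraction is at most $1$.

The mean of $\delta^2$ is at most $2v_j$. The two chunk laws are therefore within total variation distance $4v_j$.

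*The trajectory.* Couple the two samplers maximally at each chunk for as long as they agree. With $\tau$ from Lemma 4,

$$\|\hat\pi_K-\tilde\pi_K\|_{\rm TV}\le4\,\mathbb E_\pi\sum_{j\le\tau}Y_{j-1}v_j+\mathbb E_\pi\big[Y_\tau\mathbf 1\{\tau<n\}\big].$$

For $j\le\tau$ we have $Y_{j-1}<2$ and $\bar G_j\ge1/2$. By (4), the first term is at most $32s_\pi^2$.

On $\{\tau<n\}$ there are two cases. If $Y_\tau\ge2$, then $Y_\tau\le2(Y_\tau-1)^2$. Otherwise $Y_\tau<2$ and $A$ occurs. By Lemma 4, the second term is at most $32s_\pi^2+8g_\pi^2$. Hence

$$\|\hat\pi_K-\tilde\pi_K\|_{\rm TV}\le64s_\pi^2+8g_\pi^2.\tag{9}$$

By (3) and Lemma 3, this is $\lesssim(1+\Delta)\omega^2$.

*The classes of Theorem 1.* Without stopping, the coupling gives $\|\hat\pi_K-\tilde\pi_K\|_{\rm TV}\le4n\sup v_j$, where the supremum is over all chunks and prefixes. We may assume $T\kappa\le1$, since otherwise the right side of (1) is bounded below by a constant.

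In a bounded model, $v_j\le(e^{2K\varepsilon}-1)^2\lesssim K\kappa$. In a bounded balanced model, $z_j\ge1$ and the chord bound give $v_j\le\cosh^K(2\varepsilon)-1\le e^{4K\kappa}-1\lesssim K\kappa$. In both cases the added error is $\lesssim T\kappa\lesssim\tanh((T-K)\kappa/4)$.

*The classes of Theorem 3.* The bound of order $T\varepsilon$ was just proved. For the bound $\Phi$, assume again that $\gamma\sigma\sqrt\Delta\le1$. Inequality (7) holds in class (a). It also holds in class (b), by $G^*\lesssim\gamma\sigma$ and Lemma 3(2). By (3) and (9), the added error is

$$\lesssim k\gamma^2\sigma^2\lesssim\gamma^2\sigma^2+\gamma\sigma\sqrt\Delta\le\Big(1+\frac1{|\alpha-1|}\Big)\Phi.\qquad\square$$
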